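# Nearly Minimax Optimal Learning of Markov Random Fields from One Glauber Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long one must observe the Glauber dynamics of a Markov random field in order to learn its interactions. For Ising models with $n$ sites and width $\lambda$, the best known bound for accuracy $\varepsilon$ is $\tilde O(e^{O(\lambda)}\varepsilon^{-4}\log n)$, and it requires every update attempt to be visible. We show that the minimax observation time is $e^{4\lambda}\varepsilon^{-2}\log n$, up to a factor $O(\lambda^4)$. More generally, for interactions of fixed order $d$ on a fixed alphabet, it is $e^{2d\lambda}\varepsilon^{-2}\log n$, up to a factor $O(\lambda^{d+2})$. For models with bounded row norms we also determine the dependence on the alphabet size $k$, which is $k^d$. Our algorithm runs in polynomial time and sees only the changes of state. It needs no degree bound, mixing assumption or stationary start. The lower bound holds from every initial state, even when all update attempts are revealed.

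## 1 Introduction

Glauber dynamics describes a system whose sites repeatedly resample their states given the states of the others. A trajectory of this process is a natural source of data for learning a graphical model, since it remains available when the chain mixes too slowly to produce independent samples [3, 7, 10–12].

An observation time logarithmic in the number of sites is known to suffice. The dependence on the other parameters has not been determined. Bresler, Gamarnik and Shah [3] proved upper and lower bounds for bounded-degree Ising models that are exponential in the interaction strength, with different exponents. Gaitonde and Mossel [12] replaced the degree bound by a bound $\lambda$ on the width and obtained $\tilde O(\lambda^2e^{C\lambda}\varepsilon^{-4}\log n)$. Both algorithms must be told when a site is resampled, even if its state stays the same. Gaitonde, Moitra and Mossel [11] removed this requirement for Ising models of bounded degree.

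**Table 1.** Observation time, measured in expected updates per site. "Rings" means that all update attempts are seen, and "jumps" means that only changes of state are seen. For [3], $\lambda$ is the degree times the largest coupling, and other parameters are suppressed. Constants may depend on the order $d$, and $\Lambda$ is the row norm of Assumption 2.

| | Work | Time | Model | Data |
|---|---|---|---|---|
| Lower | [3] | $e^{\Omega(\lambda)}\log n$ | Ising, bounded degree | Rings |
| Lower | **Theorem 1** | $(ke^{2\lambda})^d\varepsilon^{-2}\log(nk)$ | Order $d$, $k$ symbols | Rings |
| Upper | [3] | $e^{O(\lambda)}\log n$ (graph only) | Ising, bounded degree | Rings |
| Upper | [12] | $\tilde O(\lambda^2e^{C\lambda}\varepsilon^{-4}\log n)$ | Ising | Rings |
| Upper | [11] | Depends on the degree | Ising, bounded degree | Jumps |
| Upper | **Theorem 2** | $\lambda^{d+2}(ke^{2\lambda})^d\varepsilon^{-2}(k^{d-1}+\log n)$ | Order $d$, $k$ symbols | Jumps |
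| Upper | **Theorem 3** | $\Lambda^2\lambda^{d}(ke^{2\lambda})^d\varepsilon^{-2}\log(nk)$ | Order $d$, $k$ symbols | Jumps |

The earlier results leave two questions open.

- *What is the optimal observation time as a function of the accuracy and the width?*
- *Can a polynomial-time algorithm attain it from jumps alone, far from equilibrium?*

We answer both, up to a polynomial factor in the width.

- **Lower bound.** Time $\Omega((ke^{2\lambda})^d\varepsilon^{-2}\log(nk/\delta))$ is necessary for confidence $1-\delta$, from every initial state (Theorem 1).
- **Upper bound.** A one-pass algorithm matches this on every fixed alphabet, up to a factor $O(\lambda^{d+2})$ (Theorem 2). For Ising models it improves $\varepsilon^{-4}$ to $\varepsilon^{-2}$ and identifies the exponent $4\lambda$, while using less information than [12]. The same rate is nearly optimal for recovering the graph.
- **Large alphabets.** When the row norm is polynomial in the width, the bounds match for every $k$, up to a polynomial in $\lambda$ (Theorem 3).

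## 2 Related Work

**Learning from independent samples.** Santhanam and Wainwright [16] proved that exponential dependence on the width is unavoidable. Klivans and Meka [14] learned bounded-width models by multiplicative weights. Wu, Sanghavi and Dimakis [19] used constrained logistic regression, and Vuffray, Misra and Lokhov [18] used interaction screening. The bounds in these three papers scale as $\varepsilon^{-4}$.

**Learning from dynamics.** Dutt et al. [7] analyzed single updates applied to independent uniform configurations and studied single trajectories experimentally. Gaitonde, Moitra and Mossel [10] learned higher-order binary models of bounded degree in nearly quadratic time. Our algorithm is slower than theirs, as our aim is to minimize the observation time. Conditioning on a favorable pattern of updates in a short window, which we do in Lemma 2, is a device from [3, 10, 12].

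**Debiasing.** Correcting a pilot estimate by a weighted sum of residuals is standard in high-dimensional inference [20]. The weights can be chosen to balance a function class or to approximate a Riesz representer [1, 4, 13]. Tan [17] also uses such weights to fit the pilot. Deshpande et al. [5, 6] construct predictable weights for adaptively collected linear data. We combine these ideas, learning both the weights and the pilot with Hedge [9]. Controlling the Taylor remainder of a logistic link by its local curvature is a technique from self-concordant analysis [2], developed for online multinomial estimation in [15].

## 3 Problem Setting

**Notations.** Let $[n]=\{1,\dots,n\}$. For $z\in[k]^n$, we write $z_I$ for its restriction to $I$, and $z^{i\to a}$ for the configuration with coordinate $i$ replaced by $a$. The positive constants $c_d$ and $C_d$ depend only on $d$.

**Markov random fields.** Let $k\ge2$ and $n\ge d\ge2$. A model of order $d$ is a family of potentials $W_I:[k]^I\to\mathbb R$ with $1\le|I|\le d$. It defines the law proportional to $\exp\sum_IW_I(z_I)$. As usual, each potential with $|I|\ge2$ is centered, meaning that it sums to zero along each coordinate. The conditional law of site $i$ is
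$$
\pi_i(a\mid z)=\frac{\exp g_i(z^{i\to a})}{\sum_{c\in[k]}\exp g_i(z^{i\to c})},\qquad g_i(z)=\sum_{I\ni i}W_I(z_I).
$$
Ising models are the case $k=d=2$.

**Glauber dynamics.** Each site has an independent Poisson clock of rate one. When clock $i$ rings, coordinate $i$ is redrawn from $\pi_i(\cdot\mid Z(t-))$. The initial state is arbitrary. The learner observes the path $(Z(t))_{0\le t\le T}$, so a ring that leaves the state unchanged is invisible.

**Objective.** A *hyperedge* is a set $I$ with $|I|\ge2$ and $W_I\neq0$. Call a set $I$ with $2\le|I|\le d$ *exposed* if no hyperedge strictly contains it. In a pairwise model every pair is exposed. In higher order the exposed sets include the maximal hyperedges, which are the usual targets [14, 18]. An estimator is *$(\varepsilon,\delta)$-accurate* if, with probability at least $1-\delta$,
$$
\|\widehat W_I-W_I\|_\infty\le\varepsilon\quad\text{for every exposed }I.
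$$

**Assumption 1 (Width).** For a known $\lambda\ge1$, we have $\sum_{I\ni i}\|W_I\|_\infty\le\lambda$ for all $i$.

**Assumption 2 (Row norm).** For a known $\Lambda\ge1$, we have $\sum_{I\ni i}\sum_{z_I:\,z_i=a}|W_I(z_I)|\le\Lambda$ for all $i$ and $a$.

Assumption 1 holds throughout, and Assumption 2 is used only where stated. We write $\rho>0$ for a known lower bound on all the probabilities $\pi_i(a\mid z)$. By Assumption 1 we may always take $\rho=e^{-2\lambda}/k$.

## 4 Sources of the Gap between Upper and Lower Bounds

**Dependence on $\varepsilon$.** Constrained logistic regression has a prediction error bound of order $T^{-1/2}$. This controls the *squared* error of a coefficient, which leads to $T\approx\varepsilon^{-4}$. Debiasing can remove the square, but its usual justification does not apply here. The trajectory has no fixed design distribution, and a pilot that predicts well on one part of it may predict poorly on another. We therefore learn the pilot and the correction weights online.

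**Dependence on $\lambda$.** An entry of $W_I$ may matter only when all $d$ sites take rare values, which happens at rate about $\rho^d$. To pay for this rarity only once, the bias and the noise must be controlled by the same quantity. We achieve this by weighting the pilot's loss with the magnitude of the correction weight.

**Hidden updates.** The generator of the dynamics maps $\mathbf 1\{z_i=c\}$ to $\pi_i(c\mid z)-\mathbf 1\{z_i=c\}$. Entries into $c$, minus exits from $c$, plus the time spent in $c$, therefore accumulate at mean rate $\pi_i(c\mid z)$. This observable quantity replaces the count of updates. It is noisier while site $i$ is in state $c$, so we reduce its weight at those times.

## 5 Algorithm and Main Results

### 5.1 Lower Bound on the Observation Time

**Theorem 1 (Lower bound).** *Let $\lambda\ge1$, $0<\varepsilon\le4^{-d}/3$ and $0<\delta\le1/4$. Fix any initial state, and reveal all clock rings to the learner. If an estimator is $(\varepsilon,\delta)$-accurate for every model satisfying Assumptions 1 and 2 with $\Lambda=\lambda$, then*
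$$
T\ge c_d\,\frac{(ke^{2\lambda})^d}{\varepsilon^2}\log\frac{nk}{\delta}.
$$
*The same bound with $\log(n/\delta)$ holds for recovering the maximal hyperedges, when each is promised to satisfy $\|W_I\|_\infty\ge3\varepsilon$.*

**Discussion of Theorem 1.** The hard instances use external fields to make about half of the symbols rare, and hide one interaction on a tuple of rare symbols. No choice of initial state avoids the cost. The proof is in Appendix B.

### 5.2 Nearly Minimax Optimal Upper Bound

**Reduction to contrasts.** For $I'\subseteq I$, let $z_I^{I'}$ be $z_I$ with the coordinates in $I'$ replaced by the symbol $k$. Define
$$
\Gamma_I(z_I)=\sum_{I'\subseteq I}(-1)^{|I'|}W_I(z_I^{I'}).
$$
This vanishes whenever a coordinate of $z_I$ equals $k$. Let $\Pi_I$ subtract the uniform average along each coordinate of $I$ in turn. It fixes $W_I$ and annihilates every term with $I'\ne\emptyset$. Hence
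$$
W_I=\Pi_I\Gamma_I,\qquad\|\Pi_I\|_{\infty\to\infty}\le2^d.\tag{1}
$$

It suffices to estimate one contrast at a time. Fix $I$, a site $i\in I$, the set $J=I\setminus\{i\}$, and symbols $a\in[k-1]$ and $b\in[k-1]^J$. Consider the log-odds
$$
f(z)=\log\frac{\pi_i(a\mid z)}{\pi_i(k\mid z)}=g_i(z^{i\to a})-g_i(z^{i\to k}).
$$
Write a function that does not depend on $z_i$ as $u(z_J,x)$, where $x=z_{[n]\setminus I}$, and set
$$
\psi(u)=\sum_{J'\subseteq J}(-1)^{|J'|}u(b^{J'},x).\tag{2}
$$
Call $K\subseteq[n]\setminus\{i\}$ *admissible* if $|K|\le d-1$ and $K$ does not strictly contain $J$. If $u$ depends only on $z_K$ for an admissible $K$, then (2) does not depend on $x$, and it is zero unless $K=J$.

The *dictionary* $\Phi$ lists, for each admissible $K$, all functions of $z_K$ with values in $\{-1,1\}$. It is closed under negation, and $|\Phi|\le n^{d-1}2^{k^{d-1}}$. The map $\psi$ is linear on its span, and $|\psi(\phi)|\le q:=2^{d-1}$ for $\phi\in\Phi$. If $I$ is exposed, then with $B=2\lambda$,
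$$
f\in B\operatorname{conv}(\Phi),\qquad\psi(f)=\Gamma_I(a,b).\tag{3}
$$

**Observations from jumps.** The learner generates an independent Poisson process of rate one, whose points we call *probes*. An *event* is a probe or a jump of site $i$. Its *type* $e\in[k]$ is the state of site $i$ just after it. For an event of type $e$ that occurs from state $z$, define
$$
y_c=\mathbf 1\{e=c\}-\mathbf 1\{z_i=c\ne e\},\qquad c\in[k].
$$

Let $\hat f$ be a pilot function with $|\hat f|\le\log\frac{1-\rho}{\rho}$. The true $f$ satisfies the same bound. Define positive weights $\omega_a,\omega_k$ by
$$
\omega_k=\omega_ae^{\hat f(z)},\qquad
\begin{cases}\omega_{z_i}=\rho&\text{if }z_i\in\{a,k\},\\ \omega_a+\omega_k=1&\text{otherwise.}\end{cases}
$$
In both cases $\omega_a+\omega_k\le1$. The *residual*, *slope* and *magnitude* of the event are
$$
r=\omega_ay_a-\omega_ky_k,\qquad v=\tfrac12(\omega_ay_a+\omega_ky_k),\qquad m=\omega_a|y_a|+\omega_k|y_k|.\tag{4}
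$$
Thus $|r|\le m\le1$ and $|v|\le m/2$. The slope of a single event can be negative.

For a function $F(z,e)$, denote its mean rate in state $z$ by
$$
\langle F\rangle(z)=F(z,z_i)+\sum_{e\ne z_i}\pi_i(e\mid z)F(z,e).
$$

**Lemma 1 (Moments of an event).** *Let $\Delta=\hat f-f$. Let $w(z)=\pi_i(z_i\mid z)$ if $z_i\in\{a,k\}$, and $w(z)=1$ otherwise. In every state:*

1. *$\langle r\rangle=-2\langle v\rangle\tanh(\Delta/2)$ and $|\langle r+v\Delta\rangle|\le-\tfrac12\langle r\rangle\Delta$;*
2. *$\langle m^2\rangle\le8\langle v\rangle$;*
3. *$\langle v\rangle\ge\rho w/2$.*

**Blocks.** Set
$$
\tau=\frac1{400q^2d\lambda},\qquad N=\Big\lfloor\frac T{3\tau}\Big\rfloor,\qquad M=\frac{128q^4}{\tau(\rho\tau)^{|I|}}.
$$
Cut the trajectory into $N$ blocks of length $3\tau$. The last third of a block is its *window*. In block $s$, we use only the first event of the window. Let $X_s$ be the state just before it, and compute $r_s,v_s,m_s$ from (4), using a pilot $\hat f_s$ chosen before the block. If the window has no event, set $r_s=v_s=m_s=0$ and let $X_s$ be the final state of the block.

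We write $\mathbb E_{s-1}$ for expectation given the path and the probes before block $s$. The next lemma replaces stationarity.

**Lemma 2 (Information in one block).** *For every $u\in\operatorname{span}(\Phi)$ chosen before block $s$,*
$$
\psi(u)^2\le M\,\mathbb E_{s-1}\big[u(X_s)^2v_s\big].
$$

**Two online learners.** The first learner chooses weights $h_s$ so that the average of $h_sv_s\phi(X_s)$ approaches $\psi(\phi)$ for every $\phi\in\Phi$. The second learns $f$, giving more importance to observations with large $|h_s|$.

> **Algorithm 1 (BalanceHedge, for one contrast)**
>
> **Input:** $\Phi$, $B$, $\rho$, and $L\ge\log|\Phi|+\log(8(nk)^d/\delta)$.
>
> **Initialize:** $\eta=\sqrt{L/(MN)}$, $R=1/(64\eta)$, and uniform distributions $P_1,Q_1$ on $\Phi$.
>
> **For** $s=1,\dots,N$:
> 1. Set $u_s=R\sum_\phi P_s(\phi)\phi$ and $\tilde f_s=B\sum_\phi Q_s(\phi)\phi$.
> 2. Let $\hat f_s$ be $\tilde f_s$ clipped to $[-\log\frac{1-\rho}\rho,\log\frac{1-\rho}\rho]$.
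> 3. Read $(X_s,r_s,v_s)$ from block $s$, and set $h_s=u_s(X_s)$.
> 4. Set $\ell_s(\phi)=h_sv_s\phi(X_s)-\psi(\phi)$ and $\ell'_s(\phi)=-|h_s|r_s\phi(X_s)$.
> 5. Update $P_{s+1}\propto P_se^{-\eta\ell_s}$ and $Q_{s+1}\propto Q_se^{-\eta\ell'_s}$.
>
> **Output:** $\widehat\Gamma_I(a,b)=\frac1N\sum_{s=1}^Nh_s\big(r_s+v_s\hat f_s(X_s)\big)$.

We run Algorithm 1 on the same trajectory for every $I$ and $(a,b)$, with a common value of $L$. We set the remaining entries of $\widehat\Gamma_I$ to zero and return $\widehat W_I=\Pi_I\widehat\Gamma_I$.

**Theorem 2 (Upper bound).** *Let $\varepsilon,\delta\in(0,1)$. Under Assumption 1 and from every initial state, BalanceHedge is $(\varepsilon,\delta)$-accurate whenever*
$$
T\ge C_d\,\lambda^{d+2}\,\frac{(ke^{2\lambda})^d}{\varepsilon^2}\Big(k^{d-1}+\log\frac n\delta\Big).
$$

**Discussion of Theorem 2.** If $k$ is fixed, or more generally if $k^{d-1}=O(\log(n/\delta))$, the bound exceeds that of Theorem 1 by a factor $O(\lambda^{d+2})$. This factor is polylogarithmic in the lower bound itself. In particular, in the range of Theorem 1, the minimax observation time $T^\star$ for Ising models satisfies
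$$
c\,\frac{e^{4\lambda}}{\varepsilon^2}\log\frac n\delta\;\le\;T^\star\;\le\;C\lambda^4\,\frac{e^{4\lambda}}{\varepsilon^2}\log\frac n\delta,
$$
whether or not the rings are visible. The proof is in Appendix C.

**Remark 1 (Structure learning).** Suppose that every maximal hyperedge has $\|W_I\|_\infty\ge\alpha$, and take $\varepsilon=\min\{\alpha,1\}/3$. Examine the sets in decreasing order of size. Accept $I$ if it lies in no previously accepted set and $\|\widehat W_I\|_\infty>\alpha/2$. By induction on the size, every set that reaches the threshold test is exposed. The accepted sets are therefore exactly the maximal hyperedges.

**Remark 2 (Computation).** The dictionary need not be enumerated. The cumulative loss of a sign table $\phi$ on $K$ has the form $\sum_{c\in[k]^K}A(K,c)\phi(c)$. The total weight of $K$ is then $\prod_c2\cosh(\eta A(K,c))$, and the mean of $\phi(c)$ given $K$ is $-\tanh(\eta A(K,c))$. For fixed $d$, all contrasts together take $O(N(nk)^{2d-1})$ operations after the path has been read.

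### 5.3 Upper Bound for Large Alphabets

The term $k^{d-1}$ in Theorem 2 comes from the size of the dictionary. Under Assumption 2, we can instead use the functions $\pm\mathbf 1\{z_K=c\}$, with $K$ admissible and $c\in[k]^K$. Then $|\Phi|\le2(nk)^{d-1}$, and (3) holds with $B=2\Lambda$.

**Theorem 3 (Upper bound, bounded row norm).** *Let $\varepsilon,\delta\in(0,1)$. Under Assumptions 1 and 2 and from every initial state, BalanceHedge with this dictionary is $(\varepsilon,\delta)$-accurate whenever*
$$
T\ge C_d\,\Lambda^2\lambda^d\,\frac{(ke^{2\lambda})^d}{\varepsilon^2}\log\frac{nk}\delta.
$$

**Discussion of Theorem 3.** For $\Lambda\ge\lambda$, this matches Theorem 1 in $n$, $k$, $\varepsilon$ and $\delta$ simultaneously, with a gap of $O(\Lambda^2\lambda^d)$. The class with $\Lambda=2\lambda$ already contains all Potts models of width $\lambda$, for which $W_{ij}(a,b)=\beta_{ij}(\mathbf 1\{a=b\}-1/k)$.

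## 6 Instance-Dependent Bounds

Theorems 2 and 3 follow from a finer statement. The exponential factor enters only through the smallest conditional probability, and its power is the size of the interaction being estimated.

**Proposition 1.** *Run BalanceHedge with any valid lower bound $\rho$, using either dictionary under its corresponding assumptions. If $T\ge L$, then with probability at least $1-\delta$, every exposed $I$ satisfies*
$$
\|\widehat W_I-W_I\|_\infty\le C_d\,B\sqrt{\Big(\frac\lambda\rho\Big)^{|I|}\frac LT}.
$$

For example, an exposed pair in a higher-order model costs $\rho^{-2}$ rather than $\rho^{-d}$.

The proof does not use reversibility. It needs only the lower bound $\rho$, property (3), and the row and column sums in Lemma A.1. It therefore also covers Ising dynamics with an asymmetric coupling matrix, provided that each column, and each row together with its external field, has $\ell_1$-norm at most $\lambda$. In that case the algorithm is run for each ordered pair of sites.

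## 7 Conclusion

For every fixed order and alphabet, we have determined the time needed to learn a bounded-width Markov random field from its Glauber dynamics, up to a polynomial in the width. Changes of state suffice, and equilibrium is not needed.

Three questions remain. We have not determined the polynomial factor in $\lambda$. Without a row-norm bound, Theorem 2 loses a further factor of up to $k^{d-1}/\log(nk)$ on large alphabets. Finally, our running time for pairwise models is cubic in $n$, and we do not know whether a nearly quadratic algorithm attains the same observation time.

# Appendix

## A Properties of the Dynamics

For $i\ne l$, let $\kappa_{il}=\sum_{I\supseteq\{i,l\}}\|W_I\|_\infty$, and let $\kappa_{ii}=0$. The following is the usual bound on Dobrushin's influence matrix.

**Lemma A.1.** *Every row sum and column sum of $\kappa$ is at most $d\lambda$. For all $i,z,z'$,*
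$$
\operatorname{TV}\big(\pi_i(\cdot\mid z),\pi_i(\cdot\mid z')\big)\le\sum_{l:\,z_l\ne z'_l}\kappa_{il}.
$$

*Proof.* The matrix is symmetric, and each $I\ni i$ appears at most $d-1$ times in row $i$. This gives the first claim.

For the second, the triangle inequality lets us assume that $z$ and $z'$ differ only at one site $l\ne i$. Then $\pi_i(\cdot\mid z')\propto\pi_i(\cdot\mid z)e^{\xi}$ for a function $\xi$ with $|\xi|\le2\kappa_{il}$. Consider the laws proportional to $\pi_i(\cdot\mid z)e^{x\xi}$ for $x\in[0,1]$. The probability of a set $A$ has derivative $\operatorname{Cov}_x(\mathbf 1_A,\xi)$. By Cauchy–Schwarz, its absolute value is at most $\frac12\cdot2\kappa_{il}$. ∎

**Lemma A.2.** *Define*
$$
\nu_s(z)=\int_{\text{window }s}\mathbb P_{s-1}\big(Z(t)=z,\ \text{no event in the window before }t\big)\,dt.
$$
*Let $F(z,e)$ be chosen before block $s$. Let $F_s$ be its value at the first event of the window, or zero if there is none. Then $\mathbb E_{s-1}F_s=\sum_z\nu_s(z)\langle F\rangle(z)$.*

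*Proof.* In state $z$, events of type $e\ne z_i$ occur at rate $\pi_i(e\mid z)$, and events of type $z_i$ occur at rate one. The density of a first event at time $t$, from state $z$ and of type $e$, is the integrand above times this rate. Sum over $z$ and $e$, and integrate over $t$. ∎

## B Proof of Theorem 1

### B.1 Construction of the Hard Instances

Let $A=\{1,\dots,\lfloor k/2\rfloor\}$. The null model has no hyperedges. At every site, its external field is $-(\lambda-1)$ on $A$ and $\lambda-1$ off $A$. Each symbol of $A$ is then drawn with the same probability $p$, where
$$
p\le\min\Big\{\frac12,\ \frac{2e^2}{ke^{2\lambda}}\Big\}.\tag{5}
$$

Set $\gamma=3\cdot2^d\varepsilon\le2^{-d}$. For each $I$ of size $d$ and each $a\in A^I$, form an alternative by adding $\gamma\mathbf 1\{z_I=a\}$ to the log-density. There are $H=\binom nd|A|^d\ge nk/(3d)$ alternatives.

Let $\chi_j=\mathbf 1\{z_j=a_j\}-1/k$. Up to a constant, the added term is the sum of the centered potentials
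$$
\gamma k^{-(d-|I'|)}\prod_{j\in I'}\chi_j,\qquad\emptyset\ne I'\subseteq I.
$$
We have $\|\chi_j\|_\infty=1-1/k$ and $\|\chi_j\|_1=2(1-1/k)$. By the binomial theorem, the width increases by at most $\gamma$, and the row norm by at most $2^{d-1}\gamma\le1$. All instances therefore satisfy both assumptions with $\Lambda=\lambda$.

Any two instances differ by at least $2^{-d}\gamma=3\varepsilon$ in some entry of a potential of order $d$. Indeed, alternative $(I,a)$ has $W_I(a)=\gamma(1-1/k)^d$. This entry is zero in the null model and in alternatives on other sets. A second alternative on the same set exists only if $k\ge4$. Its entry at $a$ has magnitude at most $\gamma(1-1/k)^{d-1}/k$, so the difference is at least $\gamma(1-1/k)^{d-1}(1-2/k)\ge2^{-d}\gamma$.

### B.2 Main Proof of Theorem 1

Let $\mathbb P_0$ and $\mathbb P_{I,a}$ be the joint laws of the path and the rings under the null model and the alternatives.

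**Lemma B.1.** $\operatorname{KL}(\mathbb P_{I,a}\|\mathbb P_0)\le\frac18+d4^{d-1}\gamma^2p^dT$.

For each instance, consider the event that all estimates of order $d$ are within $\varepsilon$ of its potentials. By Appendix B.1 these events are disjoint. The null event has $\mathbb P_0$-probability at least $1-\delta$. Hence the event $\mathcal E$ of some alternative satisfies $\mathbb P_0(\mathcal E)\le\delta/H$ and $\mathbb P_{I,a}(\mathcal E)\ge3/4$.

The data-processing inequality and $H/\delta\ge4$ give
$$
\operatorname{KL}(\mathbb P_{I,a}\|\mathbb P_0)\ge\tfrac34\log(H/\delta)-\log2\ge\tfrac14\log(H/\delta).
$$
By Lemma B.1, it follows that $d4^{d-1}\gamma^2p^dT\ge\frac18\log(H/\delta)$. Also, $\log(nk/\delta)\le(1+\log(3d))\log(H/\delta)$. Substituting (5) and the value of $\gamma$ proves the first claim.

For structure recovery, keep only the alternatives with $a=(1,\dots,1)$. Each has the single maximal hyperedge $I$, with $\|W_I\|_\infty\ge3\varepsilon$, while the null model has none. The same argument applies with $H=\binom nd\ge n/d$. ∎

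### B.3 Proof of Lemma B.1

The clocks have the same law under both models. The update laws differ only when a site $i\in I$ rings while $Z_{I\setminus i}=a_{I\setminus i}$. The alternative then tilts the null update by $\gamma\mathbf 1\{\cdot=a_i\}$. Under any tilt $x\in[0,\gamma]$, the symbol $a_i$ has probability at most $e^\gamma p\le2p$. The divergence of this update is therefore
$$
\int_0^\gamma x\operatorname{Var}_x(\mathbf 1\{\cdot=a_i\})\,dx\le\gamma^2p.
$$

Condition on the clocks. For each $j\in I\setminus\{i\}$ that has rung by time $t$, its last update produces $a_j$ with conditional probability at most $2p$, whatever happened earlier. Each site has not yet rung with probability $e^{-t}$, independently of the others. Hence
$$
\mathbb P_{I,a}\big(Z_{I\setminus i}(t)=a_{I\setminus i}\big)\le(e^{-t}+2p)^{d-1}\le2^{d-1}\big(e^{-t}+(2p)^{d-1}\big).
$$
The chain rule for relative entropy now gives
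$$
\operatorname{KL}(\mathbb P_{I,a}\|\mathbb P_0)\le d\gamma^2p\,2^{d-1}\big(1+(2p)^{d-1}T\big).
$$
Finally, $d\gamma^2p\,2^{d-1}\le d2^{-d-2}\le1/8$. ∎

## C Proofs of Proposition 1 and Theorems 2 and 3

### C.1 Main Proof

**Lemma C.1 (One contrast).** *Suppose that (3) holds, $B\ge1$ and $N\ge4L$. With probability at least $1-8e^{-L}$,*
$$
\big|\widehat\Gamma_I(a,b)-\Gamma_I(a,b)\big|\le172\,B\sqrt{ML/N}.
$$

If $T\ge L$, then $N\ge T/(6\tau)\ge4L$, and
$$
\frac MN\le\frac{768q^4}{(\rho\tau)^{|I|}T}\le\frac{C_d(\lambda/\rho)^{|I|}}T.
$$
There are at most $(nk)^d$ contrasts. A union bound over those belonging to exposed sets, followed by (1), proves Proposition 1.

Now take $\rho=e^{-2\lambda}/k$. For sign tables, $B=2\lambda$ and we can choose $L\le C_d(k^{d-1}+\log(n/\delta))$, which gives Theorem 2. For indicators, $B=2\Lambda$ and we can choose $L\le C_d\log(nk/\delta)$, which gives Theorem 3. ∎

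### C.2 Proof of Lemma 1

Write $\pi_c=\pi_i(c\mid z)$. If $c\ne z_i$, then $\langle y_c\rangle=\langle y_c^2\rangle=\pi_c$. If $c=z_i$, then $y_c=1$ at a probe and $y_c=-1$ at a jump. In that case
$$
\langle y_c\rangle=1-(1-\pi_c)=\pi_c,\qquad\langle y_c^2\rangle\le2.
$$

*Part 1.* Since $\omega_a\pi_a=\omega_k\pi_ke^{-\Delta}$, we have
$$
\langle r\rangle=\omega_k\pi_k(e^{-\Delta}-1),\qquad\langle v\rangle=\tfrac12\omega_k\pi_k(e^{-\Delta}+1).
$$
This proves the identity. Let $x=|\Delta|/2$. The inequality $xe^{-x}\le\sinh x$ rearranges to $x-\tanh x\le x\tanh x$. Therefore
$$
|\langle r+v\Delta\rangle|=2\langle v\rangle(x-\tanh x)\le2\langle v\rangle x\tanh x=-\tfrac12\langle r\rangle\Delta.
$$

*Part 2.* For $c\in\{a,k\}$, we have $\omega_c^2\langle y_c^2\rangle\le2\omega_c\pi_c$. This uses $\omega_c\le1$ when $c\ne z_i$, and $\omega_c=\rho\le\pi_c$ when $c=z_i$. Hence
$$
\langle m^2\rangle\le2\sum_{c\in\{a,k\}}\omega_c^2\langle y_c^2\rangle\le4(\omega_a\pi_a+\omega_k\pi_k)=8\langle v\rangle.
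$$

*Part 3.* If $z_i\notin\{a,k\}$, then $2\langle v\rangle\ge(\omega_a+\omega_k)\rho=\rho$. Otherwise, $2\langle v\rangle\ge\omega_{z_i}\pi_{z_i}=\rho w(z)$. ∎

### C.3 Proof of Lemma 2

Condition on the past, and shift time so that the block is $(0,3\tau]$ and starts from $z^0$. By Lemma A.2 and part 3 of Lemma 1,
$$
\mathbb E_{s-1}[u(X_s)^2v_s]\ge\frac\rho2\int_{2\tau}^{3\tau}\mathbb E\Big[\mathbf 1\{\text{no event in }(2\tau,t)\}\,u(Z(t))^2\,w(Z(t))\Big]dt.\tag{6}
$$
We bound the integrand for a fixed $t\in(2\tau,3\tau]$.

**Step 1: a reference process.** Let $Y$ be the dynamics on $[n]\setminus I$, started from $z^0_{[n]\setminus I}$, with the sites of $I$ frozen at $z^0_I$. The sum (2) has at most $q$ terms and equals $\psi(u)$ for every $x$. Thus, for every $x$, one of its terms has magnitude at least $|\psi(u)|/q$. By the pigeonhole principle, some deterministic $\beta\in\{b^{J'}:J'\subseteq J\}$ satisfies
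$$
\mathbb P\big(|u(\beta,Y(t))|\ge|\psi(u)|/q\big)\ge1/q.\tag{7}
$$

**Step 2: a favorable pattern of updates.** Since $\pi_j\ge\rho$, we may generate the updates of each $j\in J$ as follows. Every ring carries an independent mark, which equals each symbol of $[k]$ with probability $\rho$ and is blank otherwise. A ring marked with a symbol installs that symbol. A blank ring draws from the law proportional to $\pi_j(\cdot\mid Z)-\rho$. This construction does not change the law of $Z$.

Let $\mathcal G$ be the event that, during the block:

- each $j\in J$ rings exactly once, at a time in $(0,\tau]$ and with mark $\beta_j$;
- site $i$ rings exactly once, at a time $\sigma\in(\tau,2\tau]$;
- there is no probe.

On $\mathcal G$, the window has no event and $Z_J(t)=\beta$. Moreover,
$$
\mathbb P(\mathcal G)=(\rho\tau)^{|J|}\tau e^{-3\tau(|I|+1)}\ge\tfrac12(\rho\tau)^{|J|}\tau.\tag{8}
$$

**Step 3: coupling.** Condition on $\mathcal G$ and on the ring times of $I$. The clocks outside $I$ remain independent Poisson processes. Run $Y$ and $Z$ with these same clocks, and couple each pair of updates maximally. Then $Y$ has the law used in (7). We exclude three failures.

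(a) *The processes disagree somewhere outside $I$.* Before the first disagreement, a ring of $l\notin I$ creates one with probability at most $\sum_{j\in I}\kappa_{lj}$. By Lemma A.1, the total probability is at most $3\tau d^2\lambda$. Since $d\le q$, this is at most $1/(8q)$.

(b) *Site $i$ draws a symbol $c\in\{a,k\}$ with $\pi_i(c\mid Z(\sigma-))<1/(8q)$.* This has probability at most $1/(4q)$.

(c) *The laws $\pi_i(\cdot\mid Z(\sigma-))$ and $\pi_i(\cdot\mid Z(t))$ differ by more than $1/(16q)$ in total variation.* The sites of $J$ do not change after time $\tau$. The distance is therefore at most the sum of $\kappa_{il}$ over the sites $l\notin I$ that ring in the block. This sum has mean at most $3\tau d\lambda$. By Markov's inequality, the failure probability is at most $48q\tau d\lambda\le1/(8q)$.

The three probabilities sum to at most $1/(2q)$. By (7), with conditional probability at least $1/(2q)$ we have both
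$$
|u(Z(t))|\ge\frac{|\psi(u)|}q\qquad\text{and}\qquad w(Z(t))\ge\frac1{16q}.
$$
Combining this with (6) and (8) gives
$$
\mathbb E_{s-1}[u(X_s)^2v_s]\ge\frac\rho2\cdot\tau\cdot\frac{(\rho\tau)^{|J|}\tau}2\cdot\frac1{2q}\cdot\frac{\psi(u)^2}{16q^3}=\frac{\psi(u)^2}M.\qquad∎
$$

### C.4 Proof of Lemma C.1

Let $\Delta_s=\hat f_s-f$ and $\tilde\Delta_s=\tilde f_s-f$. Since $f$ takes values in the clipping interval, $\Delta_s$ lies between $0$ and $\tilde\Delta_s$ at every state. In particular, $|\Delta_s|\le|\tilde\Delta_s|\le2B$. Also, $|h_s|\le R$. Define
$$
S=\sum_sh_s^2m_s^2,\qquad V=\sum_sh_s^2v_s,\qquad D=\max_{\phi\in\Phi}\Big|\sum_s\ell_s(\phi)\Big|,
$$
$$
G=-\sum_s|h_s|r_s\tilde\Delta_s(X_s),\qquad E=\sum_sh_s\big(r_s+v_s\Delta_s(X_s)\big).
$$
Let $\bar S,\bar V,\bar G,\bar E$ be the corresponding sums with the $s$-th term replaced by its expectation under $\mathbb E_{s-1}$. Put $\zeta=\sqrt{MNL}$. The choice of parameters gives
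$$
L/\eta=\eta MN=\zeta,\qquad\eta R=1/64,\qquad R^2L=MN/4096.
$$

**Step 1: error decomposition.** By the definition of the estimator,
$$
N\big(\widehat\Gamma_I(a,b)-\psi(f)\big)=E+\sum_s\big(h_sv_sf(X_s)-\psi(f)\big).
$$
Each $\ell_s$ is linear in $\phi$, so (3) implies
$$
N\big|\widehat\Gamma_I(a,b)-\Gamma_I(a,b)\big|\le|E|+BD.\tag{9}
$$

**Step 2: conditional expectations.** By part 1 of Lemma 1, $-\langle r\rangle$ has the sign of $\Delta_s$. Hence $-\langle r\rangle\Delta_s\le-\langle r\rangle\tilde\Delta_s$. Multiply parts 2 and 1 of Lemma 1 by $u_s^2$ and $|u_s|$ respectively, and apply Lemma A.2. This gives
$$
0\le\bar S\le8\bar V,\qquad|\bar E|\le\bar G/2.\tag{10}
$$
Lemma 2 and the inequality $\sqrt{Mx}\le x/4+M$ give
$$
\sum_s\psi(u_s)\le\bar V/4+MN.\tag{11}
$$

**Step 3: concentration.** The terms of $G$ and $E$ have magnitude at most $2B|h_s|m_s$. The squares of the terms of $S$ and $V$ are at most $R^2h_s^2m_s^2$ and $R^2h_s^2m_s^2/4$ respectively. Apply Lemma D.2 with $\theta=1/R^2$ for $S$, with $\theta=1/(8R^2)$ for $V$, and with $\theta=\eta/(2B)$ for $G$ and $E$. With probability at least $1-8e^{-L}$,
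$$
S\le2\bar S+R^2L\le16\bar V+R^2L,\tag{12}
$$
$$
V\ge\bar V-\bar S/32-8R^2L\ge\tfrac34\bar V-8R^2L,\tag{13}
$$
$$
\max\{|G-\bar G|,\,|E-\bar E|\}\le2B(\eta\bar S+\zeta).\tag{14}
$$
We work on this event from now on.

**Step 4: the weight learner.** Since $M\ge q^2$ and $N\ge4L$, we have $\eta q\le1/2$. Thus $\eta|\ell_s|\le\eta(R/2+q)\le1$. We also have
$$
\sum_\phi P_s(\phi)\ell_s(\phi)=\frac{h_s^2v_s-\psi(u_s)}R,\qquad\ell_s(\phi)^2\le\tfrac12h_s^2m_s^2+2q^2.
$$
Because $\Phi$ is closed under negation, $\min_\phi\sum_s\ell_s(\phi)=-D$. Lemma D.1, multiplied by $R$, gives
$$
V+RD\le\sum_s\psi(u_s)+\frac{MN}{64}+\frac S{128}+\frac{q^2N}{32}.
$$
Substituting (11), (12) and (13), we obtain
$$
\tfrac38\bar V+RD\le\Big(1+\frac1{64}+\frac1{32}+\frac9{4096}\Big)MN\le\tfrac98MN.
$$
Both terms on the left are nonnegative. Together with (10) and (12), this yields
$$
\bar V\le3MN,\qquad\bar S\le24MN,\qquad S\le49MN,\qquad D\le72\zeta.\tag{15}
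$$
In particular, the right side of (14) is at most $50B\zeta$.

**Step 5: the pilot learner.** We have $|\ell'_s|\le|h_s|m_s\le R$. Apply Lemma D.1 and compare with $f/B\in\operatorname{conv}(\Phi)$. This gives
$$
G\le B(L/\eta+\eta S)\le50B\zeta.
$$
By (14), $\bar G\le100B\zeta$. Then (10) and (14) give $|E|\le100B\zeta$. By (9) and (15), the error of the contrast is at most $172B\zeta/N=172B\sqrt{ML/N}$. ∎

## D Technical Lemmas

Both lemmas are standard. The first is the second-order bound for Hedge [9], and the second is a form of Freedman's inequality [8].

**Lemma D.1.** *Let $P_1$ be uniform on $\Phi$, and let $P_{s+1}\propto P_se^{-\eta\ell_s}$ with $\eta|\ell_s|\le1$. Then*
$$
\sum_s\sum_\phi P_s(\phi)\ell_s(\phi)-\min_\phi\sum_s\ell_s(\phi)\le\frac{\log|\Phi|}\eta+\eta\sum_s\max_\phi\ell_s(\phi)^2.
$$

*Proof.* The average of $\exp(-\eta\sum_s\ell_s(\phi))$ over $\Phi$ equals $\prod_s\sum_\phi P_s(\phi)e^{-\eta\ell_s(\phi)}$. Bound the average from below by its largest term divided by $|\Phi|$. Bound each factor from above using $e^{-x}\le1-x+x^2$ for $|x|\le1$, followed by $1+y\le e^y$. Then take logarithms. ∎

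**Lemma D.2.** *Let $\xi_1,\dots,\xi_N$ be adapted, and let $\theta>0$ be a constant with $\theta|\xi_s|\le1$. With probability at least $1-2e^{-L}$,*
$$
\Big|\sum_s(\xi_s-\mathbb E_{s-1}\xi_s)\Big|\le\theta\sum_s\mathbb E_{s-1}\xi_s^2+\frac L\theta.
$$

*Proof.* The same two elementary inequalities give
$$
\mathbb E_{s-1}e^{\pm\theta\xi_s}\le\exp\big(\pm\theta\,\mathbb E_{s-1}\xi_s+\theta^2\,\mathbb E_{s-1}\xi_s^2\big).
$$
For either sign, the variable $\exp\sum_s\big(\pm\theta(\xi_s-\mathbb E_{s-1}\xi_s)-\theta^2\mathbb E_{s-1}\xi_s^2\big)$ therefore has mean at most one. Markov's inequality and a union bound over the two signs complete the proof. ∎
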